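# How Much Decoupling Do Best-of-Both-Worlds Bandit Algorithms Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decoupled multi-armed bandit problem, the player may observe one arm while incurring the loss of another. With $K$ arms and $T$ rounds, this freedom lets one algorithm have $\mathcal O(\sqrt{KT})$ regret in adversarial regimes and bounded regret in stochastic regimes. We ask how often the freedom must be used. Given a budget of $N(T)$ decoupled rounds among the first $T$, we determine exactly when the two guarantees can coexist. If the player decouples on demand, the condition is $N(T)=\omega(\log T)$. If the rounds are drawn in advance and hidden from the adversary, it is $N(T)=\omega(\log T\log\log T)$. If they are public, it is $N(T)\ge T-o(T)$. Without the adversarial guarantee, all three thresholds are $\omega(\log T)$.

We also give bounds in terms of the suboptimality gaps $\Delta_i$. On demand, stochastic regret $\mathcal O(\sum_i\frac{\log K}{\Delta_i})$ is attainable with asymptotically $\mathcal O(\sum_i\frac{\log T}{\Delta_i^2})$ decoupled rounds, which is the optimal order. For every public schedule, we prove upper and lower bounds of the same form. They show that a dyadic epoch in which a fraction $\rho$ of the rounds is coupled costs order $\rho^2/\Delta_i$ for each arm whose gap is below order $\rho$.

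## 1 Introduction

In the multi-armed bandit (MAB) problem, a player repeatedly chooses among $K$ arms and learns the loss of an arm only by incurring it. As a result, regret of order $\log T$ is unavoidable in stochastic regimes [Lai and Robbins, 1985], and regret of order $\sqrt{KT}$ is unavoidable in adversarial regimes [Auer et al., 2002]. Best-of-both-worlds (BOBW) algorithms attain both rates without being told the regime [Zimmert and Seldin, 2021].

Avner et al. [2012] allowed the observed arm to differ from the played arm. The adversarial rate does not change, but the stochastic regret can then be bounded in $T$ [Rouyer and Seldin, 2020]. The sharpest guarantees we know of are due to Sekiya and Ito [2026]. They include $\mathcal O(\sqrt{KT})$ adversarial regret together with $\mathcal O(\sum_{i\ne i^\star}\log K/\Delta_i)$ stochastic regret.

The algorithms of Sekiya and Ito always give half of the exploration probability to arms other than the leader. In stochastic regimes, they therefore observe an unplayed arm in about half of all rounds. In applications, each such round consumes a resource, such as a second radio, simulator time, or a trial cohort. These resources are limited, and they often have to be booked in advance. How many decoupled rounds does the BOBW guarantee need, and does it matter when they are chosen?

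**Table 1:** Necessary and sufficient conditions on the budget $N(T)$ (Corollary 6.4).

| Decoupled rounds are chosen | Bounded stochastic regret | Bounded stochastic regret and $\mathcal O(\sqrt{KT})$ adversarial regret |
|---|---|---|
| on demand | $\omega(\log T)$ | $\omega(\log T)$ |
| in advance, privately | $\omega(\log T)$ | $\omega(\log T\log\log T)$ |
| in advance, publicly | $\omega(\log T)$ | at least $T-o(T)$ |

Our first contribution is the last column of Table 1. Its conditions remain necessary if the adversarial regret only has to be $o(T)$. The middle column follows from classical arguments and is included for comparison.

Second, we obtain the two regret bounds of Sekiya and Ito quoted above with logarithmically many decoupled rounds in stochastic regimes, in place of linearly many. The dependence of this number on the gaps is asymptotically optimal up to a constant (Theorems 5.2 and 6.1).

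Third, we determine the cost of an arbitrary public schedule, up to constants and a $T$-independent term (Theorems 5.5 and 6.3). For example, suppose that every $L$-th round must be coupled. Bounded stochastic regret is easy to obtain for every $L\ge2$. For a BOBW algorithm, however, the optimal regret with two arms and a small gap $\Delta$ grows as $\Theta\big(\frac{\log T}{L^2\Delta}\big)$.

The thresholds differ because an algorithm that guards against an adversary needs fresh observations in every interval $[t,2t]$.

- On demand, a few observations per interval suffice, since suspicious ones can be followed up at no regret.
- Under a private schedule, a follow-up costs regret. With $g$ observations per interval, a false alarm has probability $e^{-\Theta(g)}$. These probabilities must have a bounded sum over $\log T$ intervals.
- Under a public schedule, the adversary can hide all its changes in the coupled rounds.

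The main algorithmic difficulty is the quadratic dependence on the fraction of coupled rounds. We run separate learners on the two kinds of rounds. The first uses increasing weights, which lets it keep part of any negative regret it earns. The second spends this surplus on exploring less.

## 2 Related work

Rouyer and Seldin [2020] gave the first BOBW guarantee for the model of Avner et al. [2012], using Follow the Regularized Leader (FTRL) with Tsallis entropy. Jin et al. [2023] and Sekiya and Ito [2026] improved the stochastic bound, and Kim et al. [2026] gave a faster perturbation-based method. These works allow decoupling in every round. Our algorithm D-TINF-Few is that of Rouyer and Seldin with a different exponent and exploration rule. Their exploration of suboptimal arms also fades over time, but we know of no earlier analysis of the number of decoupled rounds.

Limited free information has been studied one regime at a time. The closest work is by Degenne et al. [2018], who show that free side observations at any positive frequency give bounded stochastic regret. Hou et al. [2026] study the regret saved by a phase of free exploration. Yun et al. [2018] give separate stochastic and adversarial algorithms for budgeted additional observations. The separations in Table 1 arise only when one algorithm must serve both regimes.

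We use several known ideas. The self-bounding argument is from Wei and Luo [2018] and Zimmert and Seldin [2021]. Using negative regret to pay for the late detection of a change appears in Bubeck and Slivkins [2012] and Auer and Chiang [2016]. The latter also prove lower bounds by changing one arm in one of a sequence of growing phases. Lattimore [2015] studies the exchange of regret between arms. The exponential drift argument follows Hajek [1982].

## 3 Problem setup

There are $K\ge2$ arms. In round $t=1,2,\dots$, the player chooses a pair $(A_t,B_t)$, incurs $\ell_{t,A_t}$, and sees only $\ell_{t,B_t}$, where $\ell_t\in[0,1]^K$. The horizon is unknown. The pseudo-regret is
$$R_T=\max_iR_T(i),\qquad R_T(i)=\mathbb E\sum_{t\le T}(\ell_{t,A_t}-\ell_{t,i}).$$

In adversarial regimes, the losses are fixed in advance, with knowledge of the algorithm but not of its random bits. We write $\bar R_T$ for the supremum of $R_T$ over such sequences.

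In stochastic regimes, the loss vectors are i.i.d. with mean $\mu$ and a unique optimal arm $i^\star$. Let $\Delta_i=\mu_i-\mu_{i^\star}$, let $\Delta_{\min}$ be the smallest positive gap, and put
$$C_1=\sum_{i\ne i^\star}\Delta_i^{-1},\qquad C_2=\sum_{i\ne i^\star}\Delta_i^{-2}.$$

We call an algorithm *bounded* if $\sup_TR_T<\infty$ on every stochastic instance, and *robust* if $\bar R_T=o(T)$.

Let $D_T=\sum_{t\le T}\mathbb 1\{A_t\ne B_t\}$ count the decoupled rounds. A *budget* is a nondecreasing function $N:\mathbb N\to\{0,1,2,\dots\}$. A *schedule* is a set $\mathcal S\subseteq\mathbb N$ of *open* rounds. The other rounds are *closed*, and in them the player must take $A_t=B_t$. We consider three protocols.

- **On demand.** The only constraint is that $D_t\le N(t)$ for all $t$, almost surely, in every environment.
- **Private schedule.** Before round 1, the player draws a random schedule with $|\mathcal S\cap[1,t]|\le N(t)$ for all $t$.
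- **Public schedule.** The schedule obeys the same constraint but is deterministic, so the losses may be tailored to it.

The symbols $\lesssim$ and $\mathcal O$ hide universal constants, and $c$ denotes such a constant. Constants in $\mathcal O_*$ may depend on the instance and the algorithm, but not on time. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

## 4 Algorithms

Our algorithms are built from FTRL with Tsallis entropy. For $\alpha\in[\frac12,\frac23]$, $Y\in\mathbb R^K$ and $\beta>0$, define
$$h_\alpha(p)=\frac1\alpha\Big(\sum_jp_j^\alpha-1\Big),\qquad P_\alpha(Y,\beta)=\operatorname*{argmin}_{p}\{\langle p,Y\rangle-\beta h_\alpha(p)\},$$
where $p$ ranges over the probability simplex. The minimizer is
$$p_j=\Big(\frac{\beta}{Y_j-\lambda}\Big)^{1/(1-\alpha)},\tag{1}$$
where $\lambda=\lambda(Y,\beta)<\min_jY_j$ normalizes it.

If $B_t$ has conditional law $q_t$, we use the estimator $\hat\ell_{tj}=\ell_{tj}\mathbb 1\{B_t=j\}/q_{tj}$. We take either $\alpha=\frac12$ or $\alpha=\alpha_K$, and we pair the latter with an exploration rule $Q$:
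$$\alpha_K=\frac12+\frac1{6\log_2K},\qquad Q(p)_j=\frac{p_j^{2-2\alpha_K}}{\sum_lp_l^{2-2\alpha_K}}.$$
The denominator lies between $1$ and $K^{2\alpha_K-1}\le2$.

In Sections 4.1 and 4.2, $Y_t=\sum_{s\le t}\hat\ell_s$, and $j_t$ denotes an arm maximizing $p_{tj}$.

### 4.1 Decoupling on demand

**D-TINF-Few** has no hard budget. It computes $p_t=P_{\alpha_K}(Y_{t-1},\sqrt t)$ and independently draws $A_t\sim p_t$ and $B_t\sim Q(p_t)$.

**D-TINF-Cap** respects a budget $N$. It draws $B_t\sim p_t=P_{1/2}(Y_{t-1},\sqrt t)$. If $1-p_{tj_t}\le\frac1{4\sqrt t}$ and $D_{t-1}<N(t)$, it plays $A_t=j_t$. Otherwise it plays $A_t=B_t$.

### 4.2 Private schedules

**D-TINF-Priv** uses the nondecreasing function
$$g(t)=\min\Big\{\frac{\sqrt t}4,\ \inf_{s\ge t}\frac{N(s)}{4(1+\ln s)}\Big\}.$$
The schedule is generated sequentially before play begins. Round $t$ is opened with probability $\varepsilon_t$, where $\varepsilon_t=g(t)/t$ if fewer than $N(t)$ earlier rounds are open, and $\varepsilon_t=0$ otherwise.

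Let $p_t=P_{1/2}(Y_{t-1},\sqrt t)$. Put $\pi_t=e_{j_t}$ if $1-p_{tj_t}\le\varepsilon_t/K$, and $\pi_t=p_t$ otherwise. The algorithm draws $A_t\sim\pi_t$. It takes $B_t$ uniform in open rounds and $B_t=A_t$ in closed rounds. The estimator uses
$$q_{tj}=(1-\varepsilon_t)\pi_{tj}+\varepsilon_t/K\ \ge\ p_{tj}/2.$$
This averages over whether round $t$ is open. Accordingly, $\mathbb E_t$ conditions on the schedule only up to round $t-1$.

### 4.3 Public schedules

Fix any schedule. *Epoch* $k\ge0$ is $I_k=\{2^k,\dots,2^{k+1}-1\}$. Let $n_k$ be its number of closed rounds, and put $\rho_k=n_k/2^k$. The epoch is *light* if $\rho_k\le\frac12$ and *heavy* otherwise. **D-TINF-Pub** consists of two learners.

**Open learner.** Number the open rounds $m=1,2,\dots$ and start from $Y_0=0$. The played and observed arms are drawn from $p_m$ and $q_m$, respectively, where
$$p_m=P_{\alpha_K}(Y_{m-1},100m^{3/2}),\qquad q_{mj}=\frac{Q(p_m)_j}2+\frac1{2K},\qquad Y_m=Y_{m-1}+m\hat\ell_m.$$
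Let $J_k$ be the set of indices of the open rounds in $I_k$. The *credit* for epoch $k\ge1$ is the vector $b_k$ given by
$$\bar Y_k=\sum_{m\in J_{k-1}}\frac{Y_m}{m(m+1)},\qquad b_{ki}=\frac12\Big(\bar Y_{ki}-\min_j\bar Y_{kj}\Big).$$
We set $b_0=0$.

**Closed learner.** A new *stage* begins at epoch $0$ and after every light epoch. Thus only the last epoch of a stage can be light. Consider a stage that begins at epoch $k$ and has $n\ge1$ closed rounds in total, where $n=\infty$ is allowed.

The learner keeps only the arms in $\mathcal A=\{i:b_{ki}<n\}$, which is nonempty, and restarts from $X_0=b_k$ on these arms. In the $s$-th closed round of the stage, it plays and observes an arm drawn from
$$p_s=P_{1/2}(X_{s-1},\gamma_s),\qquad\gamma_s=\sqrt{\max\{s,n_k\}}.$$
It obtains $X_s$ by adding the importance-weighted estimate of the inflated loss $\ell_s+b_k/n$.

## 5 Regret upper bounds

Complete proofs for this section are in Appendix A.

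### 5.1 Basic analysis of FTRL

For a comparator arm $i$ and $\beta\ge0$, define
$$V^i_\alpha(Y,\beta)=\max_p\{\langle e_i-p,Y\rangle+\beta h_\alpha(p)\},\qquad z^i(p)=\sum_{j\ne i}p_j^\alpha.$$
As a maximum of linear functions, $V^i_\alpha$ is subadditive and positively homogeneous in $(Y,\beta)$. It is nondecreasing in $\beta$, and it does not change when a constant is added to all coordinates of $Y$.

Since $0\le h_\alpha(p)\le2z^i(p)\le2\sqrt K$, we have
$$Y_i-\min_jY_j\le V^i_\alpha(Y,\beta)\le Y_i-\min_jY_j+2\beta\sqrt K.\tag{2}$$
Maximizing over each $p_j$ separately gives
$$V^i_{1/2}(Y,\beta)\le\sum_{j\ne i}\frac{\beta^2}{Y_j-Y_i}\qquad\text{if }Y_j>Y_i\text{ for all }j\ne i.\tag{3}$$

**Lemma 5.1 (One-Step Bound).** *Let $0\le\beta_-\le\beta$, $0<w\le\beta$ and $p=P_\alpha(Y,\beta)$. Let $\hat\ell$ estimate $\ell\in[0,2]^K$ from a distribution with $q_j\ge p_j^{2-2\alpha}/4$ for all $j$. Then*
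$$\mathbb E\,V_\alpha^i(Y+w\hat\ell,\beta)-V_\alpha^i(Y,\beta_-)\le-w\langle p-e_i,\ell\rangle+c\Big(\frac{w^2}\beta+\beta-\beta_-\Big)z^i(p).$$

For the algorithms of Sections 4.1 and 4.2, summing this bound gives
$$\mathbb E\sum_{t\le T}\langle p_t-e_i,\ell_t\rangle\lesssim\sum_{t\le T}\frac{\mathbb Ez^i(p_t)}{\sqrt t}\lesssim\sqrt{KT}.\tag{4}$$
In each of them, the law of $A_t$ is within total variation $1/(4\sqrt t)$ of $p_t$. Hence all three have $\bar R_T=\mathcal O(\sqrt{KT})$.

### 5.2 Analysis of D-TINF-Few

**Theorem 5.2 (Few Decoupled Rounds).** *D-TINF-Few has $\bar R_T=\mathcal O(\sqrt{KT})$. In stochastic regimes,*
$$R_T=\mathcal O(C_1\log K)\qquad\text{and}\qquad\mathbb ED_T\le72\,C_2\ln T+\mathcal O_*(1).$$

*Proof sketch.* The regret bound follows from (4) by self-bounding. To count observations, we use a separate potential for each arm. The interaction between arms is controlled by the instantaneous regret, so it has a bounded sum. □

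### 5.3 Analysis of D-TINF-Cap and D-TINF-Priv

**Theorem 5.3 (On-Demand Budget).** *D-TINF-Cap has $\bar R_T=\mathcal O(\sqrt{KT})$. It is bounded if $N(T)/\ln T\to\infty$.*

*Proof sketch.* We add a multiple of $D_{t-1}$ to the FTRL potential and subtract a multiple of $\ln t$. While this process is low, budget remains and the optimal arm is played. The process has negative drift, and its excursions to high values have finite total cost. □

**Theorem 5.4 (Private Schedule).** *D-TINF-Priv has $\bar R_T=\mathcal O(\sqrt{KT})$. It is bounded if $N(T)/(\ln T\ln\ln T)\to\infty$.*

*Proof sketch.* The scheduled observations keep the potential below a constant, except with probability $\mathcal O_*(1/\ln^2t)$. A drift argument charges only $\mathcal O_*(1/t)$ to each exceptional round. □

### 5.4 Analysis of D-TINF-Pub

Let $T_0=K^4/\Delta_{\min}^2$, and call epoch $k$ *late* if $2^k>T_0$. We measure the cost of a schedule by
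$$\Lambda_T(a)=\sum_{i\ne i^\star}\frac1{\Delta_i}\sum_{k:\,T_0<2^k\le T}\rho_k^2\,\mathbb 1\{\rho_k\ge a\Delta_i\}.$$

**Theorem 5.5 (Public Schedule).** *For every schedule, D-TINF-Pub has $\bar R_T=\mathcal O(\sqrt{KT})$. In stochastic regimes,*
$$R_T=\mathcal O\big(C_1\log K+\Lambda_T(1/32)\big).$$

*Proof sketch.* The open learner's regret bound against arm $i$ contains the term $-2\sum_k\mathbb Eb_{ki}$. This pays for the bias of the closed learner. In stochastic regimes, $b_{ki}$ is of order $\Delta_i2^k$, so the closed learner faces gaps of order $\Delta_i/\rho_k$. Its regret for these gaps is of order $\sum_i\rho_k/\Delta_i$ over the retained arms. The true regret is smaller by another factor of $\rho_k$. □

**Remark 5.6.** If all rounds are closed and $T\ge K$, Theorem 5.5 gives the rate $\mathcal O(C_1\log T)$ of Tsallis-INF. If $\sum_k\rho_k^2=\mathcal O(1)$, it gives the rate $\mathcal O(C_1\log K)$ of Sekiya and Ito [2026]. We do not recover their refinement of $\log K$ to $1+\log(\sqrt{KC_2}/C_1)$.

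## 6 Regret lower bounds

The instances in this section have independent Bernoulli losses, and $\mathrm{kl}$ denotes the Bernoulli relative entropy. Proofs are in Appendix B. The first bound is the Lai–Robbins argument applied to observations.

**Theorem 6.1 (Lower Bound on Demand).** *For every bounded algorithm and every instance with means in $(0,1)$,*
$$\liminf_{T\to\infty}\frac{\mathbb ED_T}{\ln T}\ge\sum_{i\ne i^\star}\frac1{\mathrm{kl}(\mu_i,\mu_{i^\star})}.$$

For means in $[\frac14,\frac34]$, the right side is of order $C_2$, which matches Theorem 5.2. The next two bounds use alternative environments that differ from the stochastic one in a single epoch.

**Theorem 6.2 (Lower Bound for Private Schedules).** *If an algorithm with a private schedule is bounded and robust, then $N(T)/(\ln T\ln\ln T)\to\infty$.*

**Theorem 6.3 (Lower Bound for Public Schedules).** *Fix a public schedule and an instance with means in $[\frac14,\frac34]$. Let $T$ be the last round of an epoch. Every robust algorithm has $R_T\ge\Lambda_T(48)/2880-\mathcal O_*(1)$. If $\bar R_t\le c_0\sqrt{Kt}$ for all $t$, where $c_0\ge1$, then*
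$$R_T\ge\frac{\Lambda_T(48)-2C_1\log_2c_0}{2880}.$$

Thus Theorem 5.5 is tight for every schedule, up to the leading constant, the constant in the cutoff, and a $T$-independent term. Combining the upper and lower bounds yields Table 1.

**Corollary 6.4 (Budget Thresholds).** *Fix $K\ge2$ and a budget $N$. A bounded and robust algorithm exists*

1. *on demand, if and only if $N(T)/\ln T\to\infty$;*
2. *with a private schedule, if and only if $N(T)/(\ln T\ln\ln T)\to\infty$;*
3. *with a public schedule, if and only if $\liminf_TN(T)/T\ge1$.*

*Whenever one exists, it can have $\bar R_T=\mathcal O(\sqrt{KT})$. If robustness is dropped, the condition is $N(T)/\ln T\to\infty$ in all three protocols.*

## 7 Conclusion

The amount of decoupling needed for a $T$-independent BOBW guarantee ranges from slightly more than logarithmic to almost all rounds. It depends on whether the decoupled rounds can react to the data and whether the adversary can predict them. We leave open the exact coefficient of $\log T$ for periodic schedules, the case of public schedules revealed to the player one round at a time, and the case of several optimal arms.

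## A Proofs for upper bound analysis

In stochastic regimes we write $r_t=\sum_i\Delta_ip_{ti}$ and $u_t=1-p_{ti^\star}$, so that $\Delta_{\min}u_t\le r_t$. The adversarial claims of Theorems 5.2–5.4 were derived from Lemma 5.1 in Section 5.1.

### A.1 Proof of Lemma 5.1

Since $p$ attains the maximum in $V^i_\alpha(Y,\beta)$,
$$0\le V^i_\alpha(Y,\beta)-V^i_\alpha(Y,\beta_-)\le2(\beta-\beta_-)z^i(p).\tag{5}$$

Suppose arm $j$ is observed. Put $x=w\ell_j/q_j$ and $f(y)=P_\alpha(Y+ye_j,\beta)_j$. By the envelope theorem,
$$V^i_\alpha(Y+xe_j,\beta)-V^i_\alpha(Y,\beta)=\int_0^x\big(\mathbb 1\{j=i\}-f(y)\big)\,dy.\tag{6}$$

Let $a_l=p_l^{2-\alpha}/((1-\alpha)\beta)$, evaluated along this path. Differentiating (1) under the constraint $\sum_lp_l=1$ gives $\partial\lambda/\partial Y_j=a_j/\sum_la_l$. Therefore
$$0\le-f'=\frac{a_j\sum_{l\ne j}a_l}{\sum_la_l}\le\frac3\beta\min\{f,1-f\}^{2-\alpha}.$$

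Let $m_j=\min\{p_j,1-p_j\}$. If $p_j<\frac12$, then $f\le m_j$ on $[0,x]$. If $p_j\ge\frac12$, then $q_j\ge\frac18$ and $x\le16\beta$, so Grönwall's inequality gives
$$1-f(y)\lesssim1-p_j\qquad(0\le y\le x).\tag{7}$$
In both cases, (6) is at most $x(\mathbb 1\{j=i\}-p_j)+cx^2m_j^{2-\alpha}/\beta$.

Now average over $j\sim q$. The first part gives $-w\langle p-e_i,\ell\rangle$. For the second, use $m_j^{2-\alpha}/q_j\le4m_j^\alpha$ and $m_i^\alpha\le(\sum_{j\ne i}p_j)^\alpha\le z^i(p)$. Its average is then $\mathcal O(w^2z^i(p)/\beta)$. Adding (5) proves the lemma. □

### A.2 Proof of Theorem 5.2

**Lemma A.1.** *For any fixed $c$, any $\Delta\in(0,1]$, any $T$ and any $x_t\in[0,1]$,*
$$\sum_{t\le T}\Big(\frac{c\,x_t^{\alpha_K}}{\sqrt t}-\frac{\Delta x_t}2\Big)\lesssim\frac{\log K}\Delta.$$

*Proof.* The terms with $t\le\lceil\Delta^{-2}\rceil$ contribute $\mathcal O(1/\Delta)$. Maximizing over $x_t$ bounds each later term by $\mathcal O(\Delta(\Delta^2t)^{-1-\kappa})$, where
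$$\kappa=\frac{2\alpha_K-1}{2-2\alpha_K}\ge\frac1{3\log_2K}.$$
These terms sum to $\mathcal O(1/(\kappa\Delta))$. □

*Proof of Theorem 5.2.* Take $i=i^\star$ in the first inequality of (4), subtract $R_T/2$ from both sides, and apply Lemma A.1 to each suboptimal arm. This gives $R_T\lesssim C_1\log K$.

Now fix $i\ne i^\star$, write $\alpha=\alpha_K$, and put
$$y_t=Y_{t-1,i}-\lambda(Y_{t-1},\sqrt t)\ge\sqrt t,\qquad x_t=\frac t{y_t^2}=p_{ti}^{2-2\alpha}.$$
Then $x_t/2\le q_{ti}\le x_t$.

The function $\lambda$ decreases in $\beta$. It is concave in $Y$, because its hypograph is the convex set on which the right sides of (1) sum to at most one. Its gradient $\tilde p$ satisfies
$$\tilde p_j=\frac{p_{tj}^{2-\alpha}}{\sum_lp_{tl}^{2-\alpha}}\le\sqrt K\,p_{tj}.$$
Hence $y_{t+1}\ge y_t+\xi$, where $\xi=\hat\ell_{ti}-\langle\tilde p,\hat\ell_t\rangle$. Since $q_t\ge p_t/2$,
$$\xi\ge-2\sqrt K,\qquad\mathbb E_t\xi\ge\Delta_i-\sqrt K\,r_t,\qquad\mathbb E_t\xi^2\le2/x_t+4K.$$

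Let $t\ge(32K/\Delta_i)^2$. Then $\xi\ge-y_t/2$. Consequently, $1/y_{t+1}$ is at most both $2/y_t$ and $1/y_t-\xi/y_t^2+2\xi^2/y_t^3$. It follows that
$$\begin{aligned}\mathbb E_t\frac{t+1}{y_{t+1}}-\frac t{y_t}&\le6\sqrt{\frac{x_t}t}-\Delta_ix_t+\sqrt K\,r_t+\frac{8Kx_t}{\sqrt t}\\&\le-\frac{\Delta_ix_t}2+\frac{36}{\Delta_it}+\sqrt K\,r_t.\end{aligned}$$

We have $0\le t/y_t\le\sqrt t$ and $\sum_t\mathbb Er_t<\infty$. Summing over $t$ therefore gives
$$\sum_{t\le T}\mathbb Eq_{ti}\le\frac{72\ln T}{\Delta_i^2}+\mathcal O_*(1).$$
Finally, the conditional probability of $A_t\ne B_t$ is at most $u_t+\sum_{i\ne i^\star}q_{ti}$, and $\sum_t\mathbb Eu_t<\infty$. □

### A.3 Proofs for D-TINF-Cap and D-TINF-Priv

Fix a stochastic instance and put $V_t=V^{i^\star}_{1/2}(Y_{t-1},\sqrt{t-1})\ge0$. Both algorithms have $q_t\ge p_t/2$. Both replace $p_t$ by the leader only when $p_{tj_t}\ge\frac34$, so
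$$\mathbb E_t\Delta_{A_t}\le2r_t.\tag{8}$$

**Lemma A.2.** *There is a constant $M$, depending only on the instance, such that:*

1. *$\mathbb E_t[V_{t+1}-V_t]\le-r_t/2+M/t$, and $V_{t+1}-V_t\ge-2$.*
2. *If $u_t\le\frac12$, then $|V_{t+1}-V_t|\le M$ and $\mathbb E_t|V_{t+1}-V_t|\le M(u_t+1/t)$.*
3. *$u_t\le(V_t+2\sqrt K)^2/t$.*

*Proof.* By Lemma 5.1 and Cauchy–Schwarz, the drift is at most $-r_t+c\sqrt{C_1r_t/t}$. This gives the first claim of part 1.

The increment is the sum of the terms (5) and (6). The term (5) is nonnegative and at most $2\sqrt{Ku_t/t}\le\sqrt K(u_t+1/t)$.

If $B_t=j\ne i^\star$, the term (6) lies in $[-p_{tj}/q_{tj},0]\subseteq[-2,0]$. These cases contribute at most $u_t$ to its expected absolute value. If $B_t=i^\star$, the term is nonnegative. When also $u_t\le\frac12$, we have $x\le4$, so the term is $\mathcal O(u_t)$ by (7). This completes parts 1 and 2.

Substituting (1) into the definition of the potential gives
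$$V^{i^\star}_{1/2}(Y_{t-1},\sqrt t)=\sqrt t\Big(p_{ti^\star}^{-1/2}+\sum_j\sqrt{p_{tj}}-2\Big)\ge\sqrt t\sum_{j\ne i^\star}\sqrt{p_{tj}}\ge\sqrt{tu_t}.$$
By (5), the left side is at most $V_t+2\sqrt K$. This proves part 3. □

*Proof of Theorem 5.3.* Put $L=2M+3$ and
$$Z_t=V_t+\frac{\Delta_{\min}}4D_{t-1}-(M+1)\sum_{s<t}\frac1s,\qquad\zeta_t=Z_{t+1}-Z_t.$$
Round $t$ is decoupled with conditional probability at most $1-p_{tj_t}\le u_t$. By Lemma A.2(1),
$$\mathbb E_t\zeta_t\le-\Big(\frac{r_t}4+\frac1t\Big),\qquad\zeta_t\ge-L.\tag{9}$$

If $Z_t\le L$, then $V_t$ and $D_{t-1}$ are both $\mathcal O_*(1+\ln t)$. By Lemma A.2(3) and the assumption on $N$, there is a deterministic $t_1$ with the following property: for $t\ge t_1$, the event $Z_t\le L$ implies $u_t\le1/(4\sqrt t)$ and $D_{t-1}<N(t)$. On this event $A_t=i^\star$, and Lemma A.2(2) gives
$$|\zeta_t|\le L,\qquad\mathbb E_t\zeta_t^2\le L^2\Big(u_t+\frac1t\Big)\le\frac{4L^2}{\Delta_{\min}}\Big(\frac{r_t}4+\frac1t\Big).\tag{10}$$

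Choose $\theta>0$ with $2\theta e^{\theta L}L^2\le\Delta_{\min}$. Let $\phi(z)=e^{\theta z}/\theta$ for $z\le0$ and $\phi(z)=z+1/\theta$ for $z>0$. We have $\phi''\le\theta\phi'$ almost everywhere and $\phi'(z+x)\le e^{\theta|x|}\phi'(z)$. Hence
$$\phi(z+x)-\phi(z)\le\phi'(z)\Big(x+\tfrac12\theta e^{\theta L}x^2\Big)\qquad(|x|\le L).$$

Let $t\ge t_1$. When $Z_t\le L$, (9) and (10) show that $\phi(Z_t)$ has nonpositive drift. When $Z_t>L$, both $Z_t$ and $Z_{t+1}$ are positive, so the drift equals $\mathbb E_t\zeta_t\le-r_t/4$. Since $\phi\ge0$,
$$\sum_{t\ge t_1}\mathbb E\big[r_t\mathbb 1\{Z_t>L\}\big]\le4\,\mathbb E\phi(Z_{t_1})<\infty.$$
From round $t_1$ on, regret is incurred only when $Z_t>L$. Together with (8), this proves the theorem. □

*Proof of Theorem 5.4.* By assumption, $g(t)/\ln\ln t\to\infty$.

**Step 1: the budget is rarely exhausted.** The number of open rounds before $t$ is dominated by a sum of independent Bernoulli variables. The mean of this sum is at most $g(t)(1+\ln t)\le N(t)/4$. The Chernoff bound gives
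$$\Pr[\varepsilon_t\ne g(t)/t]\le(e/4)^{N(t)}=\mathcal O_*(t^{-3}).\tag{11}$$

**Step 2: the potential is usually small.** We show that, with $H=4C_1$,
$$\Pr[V_{t+1}>H]=\mathcal O_*(1/\ln^2t).\tag{12}$$
By (3), it suffices to bound the probability that $Y_{ti}-Y_{ti^\star}<\Delta_it/4$, for each $i\ne i^\star$ and large $t$.

By Markov's inequality, $\sum_{s\le\sqrt t}\hat\ell_{si^\star}$ exceeds $\Delta_it/4$ with probability $\mathcal O_*(t^{-1/2})$. For the remaining rounds, consider the martingale sum
$$\sum_{\sqrt t<s\le t}\mathbb 1\{\varepsilon_s=g(s)/s\}\,(\hat\ell_{si}-\hat\ell_{si^\star}-\Delta_i).$$
Put $G=Kt/g(\lceil\sqrt t\rceil)$. Whenever the indicator equals one, $q_{sj}\ge1/G$ for all $j$. Thus each increment has absolute value and conditional variance at most $2G$.

Freedman's inequality [1975] states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ ends below $-x$ with probability at most $e^{-x^2/(2v+2bx)}$. Our sum is therefore below $-\Delta_it/4$ with probability at most
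$$\exp\Big(-\frac{\Delta_i^2\,g(\lceil\sqrt t\rceil)}{80K}\Big)=\mathcal O_*(1/\ln^2t).$$

By (11), all the indicators equal one except with probability $\mathcal O_*(1/t)$. Outside these three exceptional events,
$$Y_{ti}-Y_{ti^\star}\ge\Delta_i(t-\sqrt t)-\Delta_it/2\ge\Delta_it/4.$$
This proves (12).

**Step 3: the cost of a large potential.** Put $H'=H+M+2$ and $\phi(v)=\max\{v-H-M,0\}$. By Lemma A.2(3), $V_t\le H'$ implies $u_t=\mathcal O_*(1/t)$. For $t$ beyond a deterministic $t_1$, it thus implies $u_t\le g(t)/(Kt)\le\frac12$. For such $t$, Lemma A.2 gives three cases.

- If $V_t\le H$, then $\phi(V_t)=\phi(V_{t+1})=0$.
- If $H<V_t\le H'$, the drift of $\phi(V_t)$ is at most $\mathbb E_t|V_{t+1}-V_t|=\mathcal O_*(1/t)$.
- If $V_t>H'$, the drift equals that of $V_t$, which is at most $-r_t/2+M/t$.

Summing and using (12), we obtain
$$\frac12\sum_{t\ge t_1}\mathbb E\big[r_t\mathbb 1\{V_t>H'\}\big]\le\mathbb E\phi(V_{t_1})+\sum_{t\ge t_1}\mathcal O_*\Big(\frac1{t\ln^2t}\Big)<\infty.$$
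By (8), the rounds with $V_t>H'$ have finite total regret. If $t\ge t_1$ and $V_t\le H'$, the algorithm plays $i^\star$ unless $\varepsilon_t\ne g(t)/t$. That event has summable probability by (11). □

### A.4 Proofs for D-TINF-Pub

Fix $T$. All sums over epochs are restricted to $2^k\le T$. For $k\ge1$, define
$$U^i_k=\sum_{m\in J_{k-1}}\frac{V^i_{\alpha_K}(Y_m,100m^{3/2})}{m(m+1)}.$$

**Lemma A.3 (Open Learner).** *Let $R^{\mathrm{open}}_T(i)$ be the regret against $i$ in open rounds. Then $R^{\mathrm{open}}_T(i)+\sum_k\mathbb EU^i_k$ is $\mathcal O(\sqrt{KT})$ in adversarial regimes. For $i=i^\star$, it is $\mathcal O(C_1\log K)$ in stochastic regimes.*

*Proof.* Let $v_m=\mathbb EV^i_{\alpha_K}(Y_m,100m^{3/2})\ge0$, with $v_0=0$. Lemma 5.1 with $w=m$ gives
$$\frac{v_m-v_{m-1}}m+\mathbb E\langle p_m-e_i,\ell_m\rangle\lesssim\frac{\mathbb Ez^i(p_m)}{\sqrt m}.$$
Sum over the open rounds up to $T$. Summation by parts shows that $\sum_m(v_m-v_{m-1})/m\ge\sum_mv_m/(m(m+1))$. Hence
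$$R^{\mathrm{open}}_T(i)+\sum_k\mathbb EU^i_k\lesssim\sum_m\frac{\mathbb Ez^i(p_m)}{\sqrt m}.$$
The first claim follows from $z^i\le\sqrt K$. For the second, subtract $R^{\mathrm{open}}_T(i^\star)/2$ from both sides and apply Lemma A.1. □

**Lemma A.4 (Credit).** *Suppose a stage begins at epoch $k\ge1$. Then*
$$2b_{ki}\le U^i_k\qquad\text{and}\qquad V^i_{1/2}(b_k,2^{k/2})\le U^i_k+2K^{-2}2^{k/2}.\tag{13}$$
*In stochastic regimes, let $\mathcal G_k$ be the event that $b_{ki^\star}=0$ and $b_{ki}\ge\Delta_i2^k/32$ for all $i$. Then $\Pr[\mathcal G_k^c]\lesssim T_0/2^k$.*

*Proof.* Epoch $k-1$ is light, so $|J_{k-1}|\ge2^{k-2}$. Every $m\in J_{k-1}$ is less than $2^k$. Therefore $\sum_{m\in J_{k-1}}100\sqrt m/(m+1)\ge12\cdot2^{k/2}$. Subadditivity, homogeneity and (2) now give
$$U^i_k\ge2V^i_{\alpha_K}(b_k,6\cdot2^{k/2})\ge2b_{ki}.$$

For $x\in[K^{-6},1]$, we have $x^{\alpha_K}\ge\sqrt x/2$ and $1-x^{1-\alpha_K}\ge1-x^{1/4}\ge(1-\sqrt x)/2$. Hence $\sqrt x-x\le4(x^{\alpha_K}-x)+K^{-3}$ on all of $[0,1]$. Summing over arms gives $h_{1/2}\le6h_{\alpha_K}+2K^{-2}$. With the preceding display, this proves (13).

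We can write $\bar Y_k=\sum_{l<2^k}c_l\hat\ell_l$ with deterministic coefficients
$$c_l=l\sum_{m\in J_{k-1},\,m\ge l}\frac1{m(m+1)}\in[0,1].$$
Since $q_{lj}\ge1/(2K)$, the variance of $\bar Y_{ki}-\bar Y_{ki^\star}$ is at most $4K2^k$. Its mean is $\Delta_i|J_{k-1}|/2\ge\Delta_i2^k/8$.

By Chebyshev's inequality and a union bound, all these differences are at least $\Delta_i2^k/16$, except with probability $\mathcal O(K^2/(\Delta_{\min}^22^k))$. In that case $\mathcal G_k$ holds. □

*Proof of Theorem 5.5.* Consider a stage that begins at epoch $k$ and has $n\ge1$ closed rounds. Write $b=b_k$, and let $s$ range over its closed rounds up to time $T$. Let $\mathcal R_k(i)$ be their expected regret against $i$, conditional on $b$.

If $i\notin\mathcal A$, then $\mathcal R_k(i)\le n\le b_i$. If $i\in\mathcal A$, apply Lemma 5.1 to the inflated losses, which lie in $[0,2]$ on $\mathcal A$. Since $\gamma_s-\gamma_{s-1}\le1/\gamma_s$, we get
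$$\mathcal R_k(i)+\mathbb E\sum_s\frac{\langle p_s,b\rangle}n\le b_i+V^i_{\mathcal A}(b,\sqrt{n_k})+c\,\mathbb E\sum_s\frac{z^i(p_s)}{\gamma_s}.\tag{14}$$
Here the expectations are conditional on $b$, and $V^i_{\mathcal A}\le V^i_{1/2}$ is the potential restricted to $\mathcal A$.

**Adversarial regimes.** In both cases, (2) shows that $\mathcal R_k(i)$ is at most $2b_{ki}$ plus $\mathcal O(\sqrt{K2^{k'}})$ for each epoch $k'$ of the stage. The latter terms sum to $\mathcal O(\sqrt{KT})$ over all stages. By (13) and Lemma A.3,
$$R_T(i)\le R^{\mathrm{open}}_T(i)+\sum_k\mathbb EU^i_k+\mathcal O(\sqrt{KT})=\mathcal O(\sqrt{KT}).$$

**Stochastic regimes.** Take $i=i^\star$, and write $\mathcal R_k=\mathcal R_k(i^\star)$ and $U_k=U_k^{i^\star}$. Lemma A.3 handles the open rounds and gives $\sum_k\mathbb EU_k\lesssim C_1\log K$. We bound the regret of a stage in two ways.

*A sharp bound for light stages.* Suppose epoch $k$ is late and light, and $\mathcal G_k$ holds. The stage is then a single epoch, so $n=\rho_k2^k$ and $\gamma_s=\sqrt n$. In (14), use $\mathcal R_k\ge0$, the bound (3), and
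$$c\sqrt{\frac{p_{sj}}n}\le\frac{p_{sj}b_j}{2n}+\frac{c^2}{2b_j}.$$
This gives
$$\mathbb E\sum_s\frac{\langle p_s,b\rangle}n\lesssim\sum_{j\in\mathcal A\setminus\{i^\star\}}\frac n{b_j}.$$
On $\mathcal G_k$ we have $\Delta_j\le32\rho_kb_j/n$. In particular, $\Delta_j<32\rho_k$ for every $j\in\mathcal A$. Therefore
$$\mathcal R_k\le32\rho_k\,\mathbb E\sum_s\frac{\langle p_s,b\rangle}n\lesssim\sum_{j\ne i^\star}\frac{\rho_k^2}{\Delta_j}\mathbb 1\{\rho_k\ge\Delta_j/32\}.$$
These stages contribute $\mathcal O(\Lambda_T(1/32))$ in total.

*A general bound for the remaining stages.* Put
$$W_k=V^{i^\star}_{1/2}(b_k,2^{k/2})\ge b_{ki^\star},\qquad F_k=\sum_{j\ne i^\star}\min\{2^{k/2},\Delta_j^{-1}\}\le C_1.$$
Subtract $\mathcal R_k/2$ from both sides of (14), and use
$$\frac{c\sqrt p}{\gamma_s}-\frac{\Delta_jp}2\lesssim\min\Big\{\frac1{\gamma_s},\frac1{\gamma_s^2\Delta_j}\Big\}\qquad(0\le p\le1).$$
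The first epoch of the stage has $n_k$ closed rounds, all with $\gamma_s^2=n_k$. Any later epoch $k'$ follows a heavy epoch of the same stage, so $\gamma_s^2\ge2^{k'-2}$ in it. Consequently,
$$\mathcal R_k\lesssim W_k+\sum_{k'\text{ in the stage}}F_{k'}.\tag{15}$$
This also holds when $i^\star\notin\mathcal A$, since then $\mathcal R_k\le b_{ki^\star}$.

We sum the terms of (15) in four groups, using $C_1\ge\max\{K-1,1/\Delta_{\min}\}$.

1. *Terms $F_{k'}$ with $2^{k'}\le2T_0$.* Their sum is $\mathcal O\big(\sum_{j\ne i^\star}\Delta_j^{-1}\ln(K\Delta_j/\Delta_{\min})\big)$. This is $\mathcal O(C_1\log K)$, because $\Delta_j/\Delta_{\min}\le C_1\Delta_j$ and the distribution $(1/(C_1\Delta_j))_{j\ne i^\star}$ has entropy at most $\ln K$.

2. *Terms $W_k$ with $2^k\le T_0$.* We have $W_0\le2\sqrt K$. By (13), the others have expected sum at most $\sum_k\mathbb EU_k+\mathcal O(K^{-2}\sqrt{T_0})=\mathcal O(C_1\log K)$.

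3. *Terms $W_k+F_k$ of stages that begin late, on $\mathcal G_k^c$.* By Lemma A.4, their expected sum is at most
$$\sum_k\mathbb EU_k+c\sum_{2^k>T_0}\frac{T_0}{2^k}\big(K^{-2}2^{k/2}+C_1\big)=\mathcal O(C_1\log K).$$

4. *All other terms.* These are the terms $W_k+F_k$ on $\mathcal G_k$ with $k$ late and heavy, and the terms $F_{k'}$ with $k'-1$ late and heavy. On $\mathcal G_k$, (3) gives $W_k\le32C_1$. So each late heavy epoch is charged $\mathcal O(C_1)$, while it contributes at least $C_1/4$ to $\Lambda_T(1/32)$.

Adding these contributions proves the theorem. □

## B Proofs for lower bound analysis

### B.1 Change of measure

Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript in two environments whose losses are independent Bernoulli variables with means $\mu_{tj}$ and $\mu'_{tj}$. The transcript includes the player's random bits and may end at a bounded stopping time. For any function $X$ of the transcript with values in $[0,1]$, the chain rule and data processing [Garivier et al., 2019] give
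$$\mathrm{kl}(\mathbb EX,\mathbb E'X)\le\mathbb E\sum_t\mathrm{kl}(\mu_{t,B_t},\mu'_{t,B_t}).\tag{16}$$
The sum runs over the observations in the transcript.

We also use the standard bounds $\mathrm{kl}(a,b)\ge2(a-b)^2$ and $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$. For $b\in[\frac18,\frac34]$, we have $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))\le10(a-b)^2$.

**Lemma B.1 (Forced Plays).** *Let $\mu\in[\frac14,\frac34]^K$ and $i\ne i^\star$. Let $E\subseteq I_k$ be a deterministic set with $\delta:=6\Delta_i2^k/|E|\le\frac18$. Obtain $\mathbb P'$ by lowering the mean of arm $i$ by $\delta$ on $E$. Let $X$ count the rounds of $E$ with $A_t=i$. If $\bar R_{2^{k+1}-1}\le\Delta_i2^k$, then $\mathbb E'X\ge|E|/2$.*

*Proof.* Let $T=2^{k+1}-1$. The modified environment is a mixture of fixed loss sequences, so its regret against $i$ is at most $\bar R_T$. The player's expected loss is at least $\mu_{i^\star}T-\delta\,\mathbb E'X$, and that of arm $i$ is $\mu_iT-\delta|E|$. Therefore
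$$\delta(|E|-\mathbb E'X)\le\Delta_iT+\bar R_T\le3\Delta_i2^k=\delta|E|/2.\qquad\square$$

### B.2 Proof of Theorem 6.1

Fix $i\ne i^\star$ and replace $\mu_i$ by some $\mu_i'\in(0,\mu_{i^\star})$. Let $X$ be the fraction of rounds up to $T$ with $A_t\ne i$. Boundedness on the two instances gives $\mathbb EX=1-\mathcal O_*(1/T)$ and $\mathbb E'X=\mathcal O_*(1/T)$.

By (16), the expected number of observations of arm $i$ is at least $(1-o(1))\ln T/\mathrm{kl}(\mu_i,\mu_i')$. Let $\mu'_i\uparrow\mu_{i^\star}$ and sum over $i$. Every observation of a suboptimal arm occurs in a decoupled round or in a round with $A_t\ne i^\star$. The expected number of rounds of the second kind is bounded. □

### B.3 Proof of Theorem 6.2

Fix $0<\Delta\le1/48$. Let arm 1 have mean $\frac12$ and all other arms have mean $\frac12+\Delta$. Put $g_k=\mathbb E|\mathcal S\cap I_k|$, which does not depend on the environment. Let $\mathcal E_k$ be the event that $A_t=2$ for some $t\in I_k$.

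By robustness, Lemma B.1 applies with $i=2$, $E=I_k$ and $\delta=6\Delta$ for all $k$ from some $k_1$ on. It gives $\mathbb P'[\mathcal E_k]\ge\frac12$.

Stop the transcript at the first round of $I_k$ with $A_t=2$, before that round's observation. If there is no such round, stop at the end of $I_k$. This transcript determines $\mathcal E_k$, and every observation of arm 2 during $I_k$ that it contains comes from an open round. Applying (16) with the two measures exchanged gives
$$\tfrac12\ln\frac1{\mathbb P[\mathcal E_k]}-\ln2\le360\Delta^2g_k,\qquad\text{so}\qquad\mathbb P[\mathcal E_k]\ge\tfrac14e^{-720\Delta^2g_k}.$$

Sum over the $J$ epochs starting at $k_1$. By Jensen's inequality and the budget constraint,
$$\sup_TR_T\ge\frac{\Delta J}4\exp\Big(-\frac{720\Delta^2N(2^{k_1+J})}J\Big).$$
The left side is finite, so $N(2^{k_1+J})\ge(1-o(1))J\ln J/(720\Delta^2)$. Since $N$ is nondecreasing,
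$$\liminf_{T\to\infty}\frac{N(T)}{\log_2T\,\ln\ln T}\ge\frac1{720\Delta^2}.$$
Letting $\Delta\to0$ proves the theorem. □

### B.4 Proof of Theorem 6.3

Consider an arm $i\ne i^\star$ and a late epoch $k$ such that $\rho_k\ge48\Delta_i$ and
$$\bar R_{2^{k+1}-1}\le\Delta_{\min}2^k.\tag{17}$$
Apply Lemma B.1 with $E$ the set of closed rounds of $I_k$, so that $\delta=6\Delta_i/\rho_k\le\frac18$. In closed rounds, plays and observations coincide. The right side of (16) is therefore at most $10\delta^2\,\mathbb EX$.

If $\mathbb EX\le n_k/4$, then (16) applied to $X/n_k$ gives $10\delta^2\,\mathbb EX\ge\frac18$. Otherwise $\mathbb EX>\rho_k2^k/4\ge\rho_k^2/(4\Delta_i^2)$, because the epoch is late. In both cases,
$$\Delta_i\,\mathbb EX\ge\frac{\rho_k^2}{2880\,\Delta_i}.$$

Different pairs $(i,k)$ account for disjoint parts of the regret, so these bounds add. Each epoch that violates (17) contributes at most $C_1$ to $\Lambda_T(48)$. For a robust algorithm, there are finitely many such epochs.

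If $\bar R_t\le c_0\sqrt{Kt}$ for all $t$, a late epoch violating (17) satisfies $8K<2^k\Delta_{\min}^2<2c_0^2K$. There are at most $2\log_2c_0$ such epochs. □

### B.5 Proof of Corollary 6.4

Part 1 follows from Theorem 5.3 and from Theorem 6.1 with arbitrarily small gaps. Part 2 follows from Theorems 5.4 and 6.2.

For necessity in part 3, suppose $\liminf_TN(T)/T<1$. Then every admissible schedule has $\limsup_k\rho_k>0$. For small enough gaps, $\Lambda_T(48)\to\infty$, so Theorem 6.3 shows that no robust algorithm is bounded.

For sufficiency, use the greedy schedule, which opens round $t$ whenever fewer than $N(t)$ earlier rounds are open. Let $d(t)$ count its open rounds up to $t$. Either $d(t)=t$, or
$$d(t)=N(s)+t-s,\tag{18}$$
where $s\le t$ is the last closed round. If $\liminf_TN(T)/T\ge1$, this gives $t-d(t)=o(t)$ and hence $\rho_k\to0$. Then $\Lambda_T(1/32)$ is bounded on every instance, and Theorem 5.5 applies.

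Finally, drop robustness. The condition $N(T)/\ln T\to\infty$ remains necessary in every protocol by Theorem 6.1. Conversely, under this condition, (18) gives
$$d(t)\ge\min\{t/2,N(\lceil t/2\rceil)\}=\omega(\ln t).$$
Observe the arms cyclically in the open rounds, and always play an arm with the smallest average loss among these observations. By Hoeffding's inequality, a suboptimal arm is played in round $t+1$ with probability at most $2K\exp(-\lfloor d(t)/K\rfloor\Delta_{\min}^2/2)$, which is summable. This algorithm uses a public schedule, so it is admissible in all three protocols. □
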